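\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Geometric Ergodicity \& Alternating Words:\\ A Short Proof for Two-Component Gibbs Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-component Gibbs sampler can be run by composition, random sequence scan, or random scan. The main theorem of Johnson and Burbank states that geometric ergodicity under one of these strategies implies it under the others, for all selection probabilities. We give a short, self-contained proof that treats the three strategies together. Its tools are the Cauchy--Schwarz inequality and the pigeonhole principle, and it needs none of the original regularity assumptions. The original statement regards the two composition orders as interchangeable. We prove that they are, off a null set of starting points, and show by example that this null set cannot be removed. Every other implication is proved for every starting point.
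\end{abstract}

\section{Introduction}

Markov chain Monte Carlo methods explore an intractable distribution $\varpi$ by simulating a chain that converges to it. When the variables of $\varpi$ split into two blocks $X$ and $Y$, the \emph{Gibbs sampler} (GS) builds such a chain by redrawing one block at a time given the other. The user must still choose a \emph{scanning strategy}: composition (CGS), random sequence scan (RQGS), or random scan (RSGS).

Suppose $\varpi$ has density $\pi(x,y)$ with respect to $\mu_x\times\mu_y$ on $\X\times\Y\subseteq\mathbb{R}^{d_x}\times\mathbb{R}^{d_y}$. The marginal densities $\pi_X$ and $\pi_Y$ are taken to be positive and finite on $\X$ and $\Y$, so that $\pi(x|y)$ and $\pi(y|x)$ are defined. For a Markov kernel $K$ and a state $z=(x,y)$, write
\[
\Delta_K(z):=\sup_{S}|K(z,S)-\varpi(S)|
\]
for the total variation distance, where $S$ ranges over Borel sets. A kernel $P$ is \emph{geometrically ergodic} if there are $t\in(0,1)$ and an everywhere finite function $M$ with
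\begin{equation}\label{eq:ge}
\Delta_{P^n}(z)\le M(z)\,t^n\qquad\text{for all $z$ and all $n\ge1$.}
\end{equation}
It is \emph{a.e.\ geometrically ergodic} if $M$ may be infinite on a $\varpi$-null set. Bounds of this kind are the usual route to central limit theorems for Monte Carlo averages \citep{jones}.

Theorem 4 of \citet{jb} asserts that geometric ergodicity of any one of the CGS, RQGS, and RSGS implies that of all of them. It is stated under their \emph{Assumption $\mathcal{A}$}: Harris ergodicity, a support with non-empty interior, and lower semicontinuous conditional densities. Their proof constructs separate drift functions for the passages from RQGS and from RSGS to CGS, verifies compactness and Feller conditions, and applies the theory of \citet{mt}. The reverse passages are quoted from \citet{jjn}.

Later work is set in $L^2(\varpi)$. Closest to ours is that of \citet{qj}, who find the exact relation between the $L^2$ rates of the CGS and RSGS. \citet{qin} recovers this relation, and treats further scans, using Halmos's theory of two projections. \citet{clm} show that deterministic and random scans have spectral gaps simultaneously for any number of components; see \citet{mh} and \citet{kjq} for extensions. To return to total variation, \citet{qj} and \citet{clm} invoke general theorems linking spectral gaps with geometric ergodicity \citep{rr,rt,km}. This gives conclusions for almost every starting point only.

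Our contribution has two parts. The first is a direct proof that quotes no convergence theorem for Markov chains. It uses no drift condition, small set, spectral theorem, or part of Assumption $\mathcal{A}$. The main observation is that $n$ steps of any GS form a mixture of at most $4n$ alternating products of the two updates. One of these products therefore has weight at least of order $1/n$, and a factor of $n$ does not harm a geometric bound.

The second part is a correction. \citet{jb} require $M$ to be finite everywhere and fix one update order for the CGS, regarding the two orders as equivalent. We prove their theorem with $M$ finite everywhere when ``CGS'' covers both orders, and with $M$ finite almost everywhere when it refers to just one. The remaining reading, with one order in the hypothesis and every starting point in the conclusion, is false, even under Assumption $\mathcal{A}$. It becomes true once a conditional density is redefined on a null set.

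Section \ref{sec:bg} fixes notation, Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives the counterexample. The appendix contains the whole proof of the theorem.

\section{Background}\label{sec:bg}

\subsection{The Gibbs Sampler}

Let $A$ and $B$ be the kernels that update $X$ and $Y$, respectively:
\[
Af(x,y)=\int f(x',y)\pi(x'|y)\,\mu_x(dx'),\qquad
Bf(x,y)=\int f(x,y')\pi(y'|x)\,\mu_y(dy').
\]
Both preserve $\varpi$, and $A^2=A$ and $B^2=B$ hold at every state. In a product of kernels, the leftmost update is performed first. By a \emph{GS} we mean any kernel
\begin{equation}\label{eq:gs}
P=aAB+(1-a)BA\quad(0\le a\le1)\qquad\text{or}\qquad P=aA+(1-a)B\quad(0<a<1).
\end{equation}
The first form is the CGS in its two orders when $a\in\{0,1\}$, and otherwise the RQGS with selection probability $q=a$. The second is the RSGS with selection probability $p=a$. In every case, $a$ is the probability that $X$ is updated first.

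Define the \emph{alternating words} with $m\ge1$ letters by
\[
A_m=ABAB\cdots\qquad\text{and}\qquad B_m=BABA\cdots.
\]
Expand $P^n$ and merge equal adjacent letters. Merging does not change the first letter, so
\begin{equation}\label{eq:mix}
P^n=\sum_{k=1}^{2n}(v_{n,k}A_k+w_{n,k}B_k),\qquad v_{n,k},w_{n,k}\ge0,\qquad \sum_k v_{n,k}=a=1-\sum_k w_{n,k}.
\end{equation}
This merging is a known device; we recall it, for the random scan, from the rejoinder in \citet{dks08}.

\subsection{Measuring Convergence}

Write $\varpi(f)=\int f\,d\varpi$. The distance $\Delta_K$ is convex in $K$, and for $\varpi$-preserving kernels $K$ and $L$,
\begin{equation}\label{eq:tv}
|Kf-\varpi(f)|\le\Delta_K\ \text{ if } 0\le f\le1,\qquad \Delta_{KL}\le\Delta_K,\qquad \Delta_{KL}\le K\Delta_L.
\end{equation}
The first bound follows by integrating over the level sets of $f$, the second by taking $f=L(\cdot,S)$, and the third from the triangle inequality. Since the Borel sets are countably generated, $\Delta_K$ is measurable. Replacing $M$ in \eqref{eq:ge} by $\max\{1,\sup_n t^{-n}\Delta_{P^n}\}$, we always take $M$ to be measurable and at least $1$.

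Let $L_0^2$ be the space of mean-zero functions in $L^2(\varpi)$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\varpi)$, and $\|\cdot\|$ for the operator norm on $L_0^2$. Being conditional expectations, $A$ and $B$ are orthogonal projections on $L_0^2$. This view of the GS is developed by \citet{amit} and \citet{dks10}.

\section{Geometric Ergodicity Across Scanning Strategies}\label{sec:main}

We compare each sampler with the alternating words. This leaves three questions: (Q1) Does geometric convergence pass from a GS to the words? (Q2) Does it pass from the words to every GS? (Q3) Does it pass from one composition order to the other? Our answers to (Q1) and (Q3) rest on one contraction estimate.

\begin{lemma}\label{lem:gap}
If some GS satisfies \eqref{eq:ge} with $M$ finite a.e., then $\|AB\|=\|BA\|\le\rho$, where $\rho:=t^{1/4}<1$.
\end{lemma}

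For reversible chains, the passage from geometric ergodicity to an $L^2$ contraction is due to \citet{rr} and \citet{rt}. Our proof adapts two familiar devices: testing on a dense set of functions, as in \citet{hsv}, and repeating the Cauchy--Schwarz inequality for a symmetrizable operator, as in \citet{lax}. What we add is that $aA+(1-a)B$ symmetrizes both kernels in \eqref{eq:gs}, so reversibility is not needed.

The next lemma answers (Q1) and is the central step. Its bound holds at each individual starting point. We have not seen its pigeonhole argument used for this problem before.

\begin{lemma}\label{lem:words}
Suppose a GS satisfies \eqref{eq:ge} with $M$ finite a.e. If $a>0$, there are constants $C<\infty$ and $s\in(0,1)$ such that $\Delta_{A_m}\le CMs^m$ for all $m\ge1$. If $a<1$, the same holds for $B_m$.
\end{lemma}

The answer to (Q2) is also yes, because the word built by a GS grows linearly.

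\begin{lemma}\label{lem:back}
Suppose $\max\{\Delta_{A_m},\Delta_{B_m}\}\le Ms^m$ for some $s\in(0,1)$ and all $m\ge1$. Then every GS satisfies \eqref{eq:ge} with this $M$ and some $t\in(0,1)$.
\end{lemma}

Question (Q3) arises only when we start from a CGS in a single order. The integrability step in the next lemma is a special case of a theorem of \citet{nt}, but Lemma \ref{lem:gap} gives it in a few lines.

\begin{lemma}\label{lem:order}
If $AB$ is a.e.\ geometrically ergodic, then so is $BA$, with a function $M$ that depends only on $x$. The symmetric statement also holds.
\end{lemma}

Together, these lemmas give the main result.

\begin{theorem}\label{thm:main}
The following hold, with or without Assumption $\mathcal{A}$. In each conclusion, ``every GS'' covers both composition orders and all $q,p\in(0,1)$.
\begin{enumerate}
\item[(a)] If the RQGS for some $q$, or the RSGS for some $p$, or the CGS in both orders is geometrically ergodic, then every GS is geometrically ergodic.
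\item[(b)] If the CGS $AB$ is geometrically ergodic, there is a $\mu_x$-null set $N$ such that every GS satisfies \eqref{eq:ge} with $M$ finite off $N\times\Y$. If $\pi(\cdot|x)$ is replaced by $\pi_Y$ for $x\in N$, which changes neither $\varpi$ nor $AB$, then every GS is geometrically ergodic.
\item[(c)] If any one GS is a.e.\ geometrically ergodic, then so is every GS.
\end{enumerate}
\end{theorem}

The set $N$ has a simple source. The kernel $AB$ discards the initial value of $x$, so it cannot detect that $\pi(\cdot|x)$ has very heavy tails at one point $x$. Each of the other samplers may begin with a draw from exactly that distribution.

\section{Example: A Normal Model with a Ridge}\label{sec:ex}

This section shows that the null set in Theorem \ref{thm:main}(b) is needed. It plays no part in the proof of the theorem. Let $\phi$ be the standard Normal density, and let $\phi_2$ be the bivariate Normal density with standard margins and correlation $1/2$. On $\mathbb{R}^2$ with Lebesgue measure, take $\pi\propto\phi_2+r$, where
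\[
r(x,y)=h(y)\exp\bigl(-x^2e^{2y^2}\bigr)\qquad\text{and}\qquad h(y)=\frac{1}{(e+|y|)\log^2(e+|y|)}.
\]

\begin{proposition}
For this target, Assumption $\mathcal{A}$ holds\footnote{Part (c) of that assumption is printed as $\pi(y|\liminf x_n)\le\liminf\pi(y|x_n)$, together with the symmetric condition. We read it for convergent sequences, as Johnson and Burbank do when they apply it to continuous densities. Imposed on sequences that alternate between two points, it would force $X$ and $Y$ to be independent. Both composition orders would then draw exactly from $\varpi$, and Theorem \ref{thm:main}(a) would apply.} and $AB$ is geometrically ergodic. No RQGS or RSGS is geometrically ergodic.
\end{proposition}

\begin{proof}
We have $\int_u^\infty h=1/\log(e+u)$ for $u\ge0$. The marginals of $r$ are continuous, with $r_X(x)\le2e^{-x^2}$ and $r_Y(y)=\Gamma(1/2)h(y)e^{-y^2}$. Hence $\pi$ and both conditional densities are positive and continuous on $\mathbb{R}^2$. Of Assumption $\mathcal{A}$, only Harris ergodicity remains, and we check it below.

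\emph{The order $AB$.} Let $\kappa(x,y)=\pi(x,y)/\{\pi_X(x)\pi_Y(y)\}$ and $J(y)=\int\kappa(x,y)^2\pi_X(x)\,dx$. Two Gaussian integrals give, for a constant $C$,
\[
J(y)\pi_Y(y)\le2\int\frac{\phi_2(x,y)^2+r(x,y)^2}{\phi(x)\phi(y)}\,dx\le C\bigl(e^{-3y^2/10}+e^{-y^2/2}\bigr).
\]
Thus $J$ is finite everywhere and $\kappa$ is square integrable against $\pi_X\pi_Y$. So $BA$ is Hilbert--Schmidt and attains its norm on $L_0^2$. If that norm were $1$, some unit vector $g\in L_0^2$ would satisfy $Ag=g=Bg$. Since $\pi>0$, such a $g$ is constant, a contradiction. Hence $\|AB\|\le\gamma$ for some $\gamma\in(0,1)$. The law $AB((x,y),\cdot)$ has density $(x',y')\mapsto\kappa(x',y)$ with respect to $\varpi$, so Cauchy--Schwarz gives $\Delta_{(AB)^{n+1}}(x,y)\le J(y)^{1/2}\gamma^n$ for all $n\ge0$.

\emph{Harris ergodicity.} By \eqref{eq:tv} and dominated convergence, $\Delta_{A_m}\to0$ and $\Delta_{B_{m+1}}\le B\Delta_{A_m}\to0$ everywhere. For each fixed $k$, the weights in \eqref{eq:mix} vanish as $n\to\infty$ (see the proof of Lemma \ref{lem:back}). So every GS converges to $\varpi$ in total variation from every state, which implies Harris ergodicity \citep[Section 3]{tierney}.

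\emph{The order $BA$.} Both $r_X(u)$ and $r_Y(u)$ are $o(\phi(u))$ as $u\to\infty$. Given the value $u$ of the other coordinate, either update therefore draws from a mixture whose $N(u/2,3/4)$ component has weight tending to $1$. So there are $\delta_n\to0$ such that, whenever $u\ge n$, the draw is at least $u/4$ with probability at least $1-\delta_n$.

Start from $x=0$, where $\pi(y|0)\ge h(y)/3$. Require the first draw to exceed $n16^n$, and each of the next $2n-1$ draws to be at least a quarter of its predecessor. All these draws then exceed $n$, so
\[
(BA)^n\bigl((0,y),[n,\infty)\times\mathbb{R}\bigr)\ge\frac{(1-\delta_n)^{2n}}{3\log(e+n16^n)}=e^{-o(n)}.
\]
But $\varpi([n,\infty)\times\mathbb{R})=O(e^{-n^2/2})$, so $BA$ is not geometrically ergodic. By Theorem \ref{thm:main}(a), neither is any RQGS or RSGS.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:gap}}

Let $P$ be the given GS and put $D=aA+(1-a)B$, so that $0\le D\le I$ on $L_0^2$. According to the form of $P$ in \eqref{eq:gs}, the product $PD$ equals
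\begin{equation}\label{eq:PD}
\begin{split}
&a^2ABA+a(1-a)(AB+BA)+(1-a)^2BAB\\
\text{or}\qquad&a^2A+a(1-a)(AB+BA)+(1-a)^2B.
\end{split}
\end{equation}
Both are self-adjoint, so $PD=DP^*$. We claim that
\begin{equation}\label{eq:claim}
\ip{g}{PDg}\le t\qquad\text{for every unit vector } g\in L_0^2.
\end{equation}
It suffices to treat bounded $g$ that vanish off $\{M\le R\}$ for some $R<\infty$. Indeed, for general $g$ and $G=\{M\le R,\,|g|\le R\}$, the functions $(g-E_\varpi[g\mid G])1_G$ converge to $g$ in $L_0^2$ as $R\to\infty$.

For such $g$, put $b_n=\ip{g}{P^nDg}$. Since $Dg$ is bounded with mean zero, \eqref{eq:ge} and \eqref{eq:tv} give $|b_n|\le2R(\sup|g|)^2t^n$. With $g_n=(P^*)^ng$, we have $b_n=\ip{g_n}{Dg}$ and, because $P^nD=D(P^*)^n$, also $b_{2n}=\ip{g_n}{Dg_n}$. Cauchy--Schwarz for the form $\ip{\cdot}{D\,\cdot}$ yields
\[
b_n^2\le b_{2n}\ip{g}{Dg}\le b_{2n}.
\]
Hence $|b_1|^n\le b_n=O(t^n)$ along $n=2,4,8,\ldots$, which proves \eqref{eq:claim}.

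Now let $g\in L_0^2$ be a unit vector with $Ag=g$, and put $c=\|Bg\|_2^2\le1$. Then $\ip{g}{Wg}$ equals $1$ for $W=A$ and equals $c$ for $W=B,AB,BA,ABA$. For $W=BAB$ it equals $\|ABg\|_2^2\ge\ip{g}{ABg}^2=c^2$. By \eqref{eq:PD}, $PD$ is a convex combination of these words, so $c^2\le\ip{g}{PDg}\le t$. Thus $\|BA\|\le t^{1/4}$, and its adjoint $AB$ has the same norm. \qed

\subsection{Proof of Lemma \ref{lem:words}}

Let $a>0$, $m\ge4$, and $n=\lfloor m/4\rfloor$. In \eqref{eq:mix}, some $k\le2n$ has $v_{n,k}\ge a/(2n)$. Therefore, at every state,
\[
A_kf\le\frac{2n}{a}\,P^nf\qquad\text{for all } f\ge0.
\]
Write $A_m=A_kV$. The alternating word $V$ has at least $2n$ letters, so $\|V\|\le\rho^n$ by Lemma \ref{lem:gap}. Given a Borel set $S$, take $f=|V1_S-\varpi(S)|$. Then $0\le f\le1$ and $\varpi(f)\le\|f\|_2\le\rho^n$. By \eqref{eq:tv} and \eqref{eq:ge}, for every $z$,
\[
|A_m(z,S)-\varpi(S)|\le A_kf(z)\le\frac{2n}{a}P^nf(z)\le\frac{2n}{a}\bigl(\rho^n+M(z)t^n\bigr)\le\frac{4n}{a}M(z)\rho^n.
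\]
For $m<4$ we have $\Delta_{A_m}\le1\le M$. The lemma follows with any $s\in(\rho^{1/4},1)$. The case of $B_m$ is symmetric. \qed

\subsection{Proof of Lemma \ref{lem:back}}

Run a GS $P$ for $n$ iterations, and let $L_n$ be the length of its word of updates after merging, with $L_0=0$. This length never decreases. Whatever the earlier choices, the next iteration increases it with probability at least $\alpha$, where $\alpha=\min\{p,1-p\}$ for the RSGS and $\alpha=1$ otherwise. By \eqref{eq:mix} and convexity,
\[
\Delta_{P^n}\le M\,E\bigl[s^{L_n}\bigr]\le M(1-\alpha+\alpha s)^n,
\]
which is \eqref{eq:ge}. \qed

\subsection{Proof of Lemma \ref{lem:order}}

Let $e_n=\Delta_{(AB)^n}\le Mt^n$. Choose $R\ge1$ so large that $\theta:=\rho+\varpi(M>R)^{1/2}<1$. Then
\[
\|e_{n+1}\|_2\le\|ABe_n\|_2\le\varpi(e_n)+\rho\|e_n\|_2\le Rt^n+\theta\|e_n\|_2.
\]
The first step is \eqref{eq:tv}, and the second applies Lemma \ref{lem:gap} to $e_n-\varpi(e_n)$. The third uses $e_n\le Rt^n$ on $\{M\le R\}$ and Cauchy--Schwarz on its complement. Since $t\le\theta$, induction gives $\|e_n\|_2\le Rn\theta^{n-1}$.

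Fix $u\in(\theta,1)$. Then $F=1+\sum_{n\ge1}u^{-n}e_n$ is integrable, so $BF$, a function of $x$ alone, is finite a.e. Since $(BA)^{n+1}=B(AB)^nA$, \eqref{eq:tv} gives $\Delta_{(BA)^{n+1}}\le Be_n\le u^nBF$ for $n\ge1$. Also $\Delta_{BA}\le1\le BF$. So $BA$ satisfies \eqref{eq:ge} with function $BF/u$ and rate $u$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

An RQGS or RSGS has $0<a<1$, so Lemma \ref{lem:words} bounds both $\Delta_{A_m}$ and $\Delta_{B_m}$. If instead both composition orders satisfy \eqref{eq:ge}, take the larger $M$ and the larger $t$, and apply Lemma \ref{lem:words} to each order. In either case, Lemma \ref{lem:back} gives \eqref{eq:ge} for every GS, with a constant multiple of $M$. This proves (a).

If only one composition order is given, Lemma \ref{lem:order} supplies the other, and the same argument applies. This proves (c). It also proves the first claim of (b), with $N=\{x:BF(x)=\infty\}$, which is $\mu_x$-null because $\pi_X>0$.

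Finally, replace $\pi(\cdot|x)$ by $\pi_Y$ for $x\in N$. The new $B$ is still an idempotent version of the conditional expectation given $X$, which is all that the lemmas use. An $X$ update lands in $N\times\Y$ with probability zero. Hence $AB$ is unchanged, and so is $(BA)^n((x,y),\cdot)$ for $x\notin N$. For $x\in N$ we now have $BA((x,y),\cdot)=\varpi$. Both orders are therefore geometrically ergodic, and (a) completes the proof of (b). \qed

\end{document}
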